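# Attraction and compromise throughout a market need logarithmically many hidden units

Claude

*Autonomous unpublished manuscript*

## Abstract

Osogami and Otsuka showed that one additional hidden unit lets their restricted Boltzmann machine (RBM) choice model produce a similarity, attraction, or compromise effect among designated items. We determine how many hidden units are needed when an effect must hold for every eligible triple in a market of $n$ items with two attributes. Four units give a similarity effect of any strength. For any fixed strength strictly between 1 and 2, the attraction effect and the compromise effect each need $\Theta(\log n)$ units in the worst market. The lower bound allows arbitrary real weights and uses only choice sets of two and three items. Hence no finite RBM choice model keeps the strength of either effect bounded away from 1 on an open region of the attribute plane, however the parameters of an item are computed from its attributes. If the choice rate may also be divided by the factor of a hidden unit, four factors give both effects in every finite market.

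## 1 Introduction

Human choice depends on the choice set in regular ways. A new item tends to hurt the items that resemble it (the similarity effect) and to help an item that dominates it (the attraction effect). An item also gains from lying between two others (the compromise effect). These regularities concern the positions of the items, so a model of a market should be able to show them wherever those positions occur.

The RBM choice model of Osogami and Otsuka [10] extends the multinomial logit model to capture these effects. They define a strength for each effect, and they prove that one additional hidden unit can set that strength anywhere in a wide range. However, the unit is tuned to designated items, whereas a market of $n$ items can contain on the order of $n^3$ instances of an effect. Their analysis leaves open whether a few units can serve all of the instances together.

Our first contribution extends their constructions to whole markets with two attributes. For choices from pairs and triples, four units give every instance of the similarity effect. A model with $3\lceil\log_2 n\rceil$ units gives every instance of the other two effects, at any strength below 2. The definitions are in Section 2 and the results in Section 3.

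Our second and main contribution, also in Section 3, shows that this logarithm is necessary. If $K$ units give strength at least $1+\varepsilon$ to every compromise among $n$ mutually undominated items, then $n\le(2/\varepsilon)^{O(K)}$. The same bound holds for attraction in a market of $\sqrt n$ product lines with $\sqrt n$ grades each. No restriction is placed on the weights.

Our third contribution identifies what the lower bound depends on. A constant number of factors suffices if the compromise effect may fade polynomially with $n$, or if reciprocal factors are allowed. See Section 4.

## 2 Choice model and markets

Let $\sigma(z)=\log(1+e^z)$. An RBM choice model with $K$ hidden units has real parameters $b_Y,T_Y^k,U_Y^k$ for each item $Y$ and each $k=1,\dots,K$. It selects $Y$ from a choice set $\mathcal X$ with probability $p(Y|\mathcal X)$ proportional to $\exp f_Y(\mathcal X)$, where

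$$f_Y(\mathcal X)=b_Y+\sum_{k=1}^K\sigma\Big(U_Y^k+\sum_{Z\in\mathcal X}T_Z^k\Big).\tag{1}$$

We abbreviate a choice set such as $\{A,B,C\}$ to $ABC$.

A *market* is a finite set of items $Y=(x_Y,y_Y)\in\mathbb R^2$ with no ties in either attribute. An item *dominates* another if it is larger in both attributes. Two items are *incomparable* if neither dominates the other. We use the strengths defined in [10], for the case where a third item is added to a pair.

**Definition 1.** Consider triples of distinct items.

- $(A,B,S)$ is a *similarity triple* if $\|S-A\|_1<\frac12\|A-B\|_1$. Its strength is
$$\frac{p(A|AB)}{p(B|AB)}\cdot\frac{p(B|ABS)}{p(A|ABS)}.$$
- $(A,B,D)$ is an *attraction triple* if $A$ and $B$ are incomparable and $D$ is dominated by $A$ but not by $B$. Its strength is $p(A|ABD)/p(A|AB)$.
- $(A,B,C)$ is a *compromise triple* if the items are pairwise incomparable and $x_C$ is between $x_A$ and $x_B$. Its strength is
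$$\min_{Y\in\{A,B\}}\ \frac{p(C|ABC)}{p(C|ABC)+p(Y|ABC)}\cdot\frac1{p(C|CY)}.$$

An effect has *strength $r$ throughout* a market if every triple of its type has strength at least $r$.

Two kinds of market appear in the lower bound.

**Definition 2.** A *frontier* is a market of pairwise incomparable items. A *catalog* consists of $m$ product lines of $m$ items each, where two distinct items are incomparable exactly when they belong to different lines.

For example, the items $(am+i,\,-am+i)$ with $1\le a,i\le m$ form a catalog.

## 3 Limits of the flexibility of the RBM choice model

The similarity effect extends to a whole market at constant cost. We prove the following two theorems in Appendix A.1.

**Theorem 1.** *For every market and every $r>1$, some RBM choice model with four hidden units has a similarity effect of strength $r$ throughout the market.*

For the other effects, a strength of 2 or more is in general impossible. A large frontier or catalog contains two items each of which must gain against the other in some triple. One of the two already has probability at least $1/2$ in their pair. Every smaller strength can be attained.

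**Theorem 2.** *For every market of $n$ items and every $r<2$, some RBM choice model with $3\lceil\log_2n\rceil$ hidden units has both an attraction effect and a compromise effect of strength $r$ throughout the market.*

Our main theorem is the converse. We prove it in Appendices A.2–A.4.

**Theorem 3.** *Let $K\ge1$ and $0<\varepsilon\le1$. Suppose that an RBM choice model with $K$ hidden units and arbitrary real parameters has either*

*(a) a compromise effect of strength $1+\varepsilon$ throughout a frontier of $n$ items, or*

*(b) an attraction effect of strength $1+\varepsilon$ throughout a catalog of $n$ items.*

*Then $n\le(2/\varepsilon)^{700K}$.*

For every fixed strength in $(1,2)$, the least number of hidden units is therefore $\Theta(\log n)$ in both cases. We have not optimized the constant 700. The theorem determines the rate of growth and gives no useful numerical bound for small markets.

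The proof assigns to each item an interval for each hidden unit, and thus a box in $\mathbb R^K$. When the intervals of two items are far apart, the unit makes a close copy of either item hurt that item. This is the sign of the similarity effect, and it is opposite to the sign that attraction and compromise require. Two large, compact clusters of boxes therefore cannot be far apart. We use this to find one large cluster on which every unit is nearly constant. Within that cluster, Hilbert's inequality limits the number of items that the model can order with a given margin.

The failure is not confined to a few triples. In a frontier with more than $(2/\varepsilon)^{700K}$ items, apply Theorem 3 to every subset of $\lfloor(2/\varepsilon)^{700K}\rfloor+1$ items and average. At least a fraction $(2/\varepsilon)^{-2100K}$ of the compromise triples then have strength below $1+\varepsilon$.

Osogami and Otsuka propose making the parameters of an item functions of its attributes. Theorem 3 covers all such functions. An open region of the plane contains frontiers and catalogs of unbounded size. For every finite $K$, the infimum of the attraction strength over such a region is thus at most 1, and so is that of the compromise strength.

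## 4 Two ways around the lower bound

If we ask only that the compromise effect be present, no growth in $K$ is needed.

**Proposition 4.** *There is an absolute constant $c>0$ such that, on every frontier of $n$ items, two hidden units give a compromise effect of strength $1+cn^{-4}$ throughout.*

By Theorem 3, $K$ units cannot give more than $1+2n^{-1/(700K)}$. For every fixed $K\ge2$, the best attainable effect thus fades polynomially in $n$.

Alternatively, we can change the model. A hidden unit multiplies the choice rate $\exp f_Y(\mathcal X)$ by a factor. Let a *reciprocal unit* divide by such a factor, so that its term in (1) has a minus sign.

**Proposition 5.** *For every market and every $r<2$, two hidden units and two reciprocal units give both an attraction effect and a compromise effect of strength $r$ throughout the market.*

Both propositions are proved in Appendix A.1.

## 5 Related work

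The closest results are Theorems 1–3 of [10], which treat one instance of an effect at a time. Later models of context-dependent choice include the context-dependent utility model [14], set-dependent aggregation [12], and DeepHalo [17]. The expressiveness theorems of [12, 17] give sufficient model sizes. Xiao and Jia [16] prove matching upper and lower bounds for a compromise task in a different architecture. Their task has three fixed items, and their resource is the norm of the weights. We know of no earlier lower bound, growing with the market, on the number of RBM hidden units needed for attraction or compromise on triples.

Kalai, Rubinstein, and Spiegler [3] measure a choice rule by the number of orderings needed to rationalize it. Kleinberg, Mullainathan, and Ugander [4] study the learning of comparison-based rules, and they model similarity aversion by the choice of an outlier. The construction for Theorem 1 also favors the outlier.

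Expanding the choice rate writes an RBM choice model as $2^K$ logit models, mixed with weights that depend on the choice set. One might therefore hope to prove Theorem 3 by counting orderings. However, $O(\log\log n)$ orderings suffice to place any item above any two others [15]. Such a count cannot give more than a triple logarithm for $K$.

Martens et al. [8] give exponential lower bounds for ordinary RBMs under a restriction on the weights. Montúfar and Morton [9] compare RBMs with mixtures of product distributions. Both concern distributions on a whole binary cube, whereas our requirements are inequalities on pairs and triples.

Our proof uses the Kővári–Sós–Turán bound [5], Pólya's criterion [11], and Hilbert's inequality [2, 13]. The use of Hilbert's inequality against triangular sign patterns in Lemma 6 is classical [6]. See [1, 7] for the corresponding margin bounds and factorization norms.

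## 6 Conclusion

Each of the three effects costs one hidden unit for a single triple, but their costs differ for a whole market. Similarity stays constant, while attraction and compromise of fixed strength cost $\Theta(\log n)$ in the worst case. Reciprocal units remove this cost, which suggests trying them in trained models. The leading constants remain open, as does the exact trade-off when the required strength tends slowly to 1.

## A Proofs

We write $z^+=\max(z,0)$. Recall that $0\le\sigma(z)-z^+\le\log2$ and $\sigma(z)=z+\sigma(-z)$.

### A.1 Constructions

All biases $b_Y$ are zero in this subsection.

*Proof of Theorem 1.* Use one unit for each of the four functions $s(Y)=\pm x_Y,\pm y_Y$, with $T_Y=Ms(Y)+L$ and $U_Y=-3T_Y$. On a triple, $L$ cancels, and

$$f_Y(ABS)=M\|A+B+S-3Y\|_1+O(1).$$

The triangle inequality gives

$$f_B(ABS)-f_A(ABS)\ge M\big(\|A-B\|_1-2\|S-A\|_1\big)-O(1).$$

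Choose $M$ so that this exceeds $\log r$ for all similarity triples. As $L\to\infty$, the argument of every unit on every pair tends to $-\infty$, so the pair probabilities tend to $1/2$. A large finite $L$ therefore suffices. $\square$

Call $A$ the *target* of an attraction triple and $C$ the *target* of a compromise triple. In both cases,

> (∗) one item is worst in $x$, a second item is worst in $y$, and the target is the third item.

This is clear for compromise. For attraction, assume by symmetry that $x_A>x_B$. Then $y_D<y_A<y_B$, and $x_D>x_B$ because $B$ does not dominate $D$.

Attraction and compromise triples depend only on the ranks of the attributes. For the rest of this subsection we may therefore assume that $x_Y,y_Y\in\{1,\dots,n\}$.

*Proof of Theorem 2.* Let $h=\lceil\log_2n\rceil$. Let $a_1(Y),\dots,a_h(Y)$ be the binary digits of $x_Y-1$, with the most significant first. For each level $l$, define

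$$t_l(Y)=a_l(Y)+(1-2a_l(Y))4^{-y_Y},\qquad u_l(Y)=(1-a_l(Y))x_Y,\qquad v_l(Y)=a_l(Y)y_Y.$$

Use three units at this level, one for each of

$$(\theta,w)=(1/2,\ u_l),\quad(1,\ v_l-u_l),\quad(5/2,\ -v_l).$$

The unit for $(\theta,w)$ has parameters

$$T_Y=L(t_l(Y)+4),\qquad U_Y=M(n+1)^{h-l}w(Y)-L(\theta+12).$$

Let $L\to\infty$. On pairs, all units contribute zero in the limit, so the pair probabilities tend to $1/2$.

On a triple, let $t$ be the sum of $t_l$ and let $j$ be the sum of $a_l$. Then $0<|t-j|<1/3$, and $t<j$ exactly when the item worst in $y$ has digit 1. In the limit, and up to a term common to the three items, a unit contributes $M(n+1)^{h-l}w(Y)$ if $t>\theta$ and zero otherwise. Level $l$ thus contributes $M(n+1)^{h-l}$ times

- $0$, if $j\in\{0,3\}$;
- $u_l(Y)$, if $j=1$ and the item worst in $y$ has digit 1;
- $v_l(Y)$, otherwise.

Consider the first level $l$ at which the three digits are not all equal. At this level, the items with digit 0 are worse in $x$ than those with digit 1. By (∗), the target is the unique maximizer of the listed function, and its margin is at least 1. The later levels change any difference by at most

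$$Mn\sum_{l'>l}(n+1)^{h-l'}=M\big((n+1)^{h-l}-1\big).$$

The limiting probability of the target is therefore at least $1/(1+2e^{-M})$, and the limiting strength is at least twice this. Take $M$ large and then $L$ large. $\square$

*Proof of Proposition 4.* Put $s_Y=x_Y/n$, $T^1_Y=2\eta s_Y$, and $T^2_Y=-\eta$. Choose $U$ so that $\sigma'(U^1_Y)=(1+2s_Y)/4$ and $\sigma'(U^2_Y)=(1+2s_Y^2)/4$. By Taylor's theorem, adding $Z$ to the pair $CY$ changes $f_C-f_Y$ by

$$\tfrac\eta2(s_C-s_Y)(2s_Z-s_C-s_Y)+O(\eta^2),$$

with an absolute implied constant. If $C$ is between $Y$ and $Z$, the first term is at least $3\eta/(2n^2)$. Taking $\eta$ to be a small constant times $n^{-2}$ makes the change $\Omega(n^{-4})$. All pair probabilities are bounded away from 0 and 1 by absolute constants, so the strength is $1+\Omega(n^{-4})$. $\square$

*Proof of Proposition 5.* The quantity $t=\sum_{Z\in\mathcal X}4^{-x_Z}-2\cdot4^{-x_Y}$ is negative if $Y$ is worst in $x$ within $\mathcal X$, and positive otherwise. One hidden unit and one reciprocal unit give $\sigma(Lt+M)-\sigma(Lt)$, which tends to $M\mathbf 1[t>0]$ as $L\to\infty$. Do the same for $y$.

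In the limit, both items of an incomparable pair receive $M$. By (∗), the target of a triple receives $2M$ and the other two items receive $M$. The strengths tend to 2 as $M\to\infty$. $\square$

### A.2 Items as boxes

We now prove Theorem 3. Suppose for a contradiction that $n>(2/\varepsilon)^{700K}$, and put $m=\lfloor\sqrt n\rfloor$. Then

$$m\ge(2/\varepsilon)^{349K}.\tag{2}$$

We work with $m$ *groups* of $m$ items. In a catalog, the groups are the product lines. In a frontier, they are consecutive runs in the order of $x$, and the surplus items are discarded.

Write $\Delta_{BC}=f_B-f_C$. Given two items from one group and two from another, we can name the former $A,C$ and the latter $B,D$ so that

$$\Delta_{BC}(BCD)>\Delta_{BC}(BC)>\Delta_{BC}(ABC).\tag{3}$$

In a frontier, let $C$ and $B$ be the two inner items. In a catalog, let $C$ dominate $A$ and let $B$ dominate $D$. In both cases, the assumed effect implies that adding $D$ raises the odds of $B$ against $C$ and that adding $A$ lowers them.

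Put $V_Y^k=-(T_Y^k+U_Y^k)/2$, so that

$$f_Y(YZZ')=b_Y+\sum_k\sigma(T_Z^k+T_{Z'}^k-2V_Y^k).\tag{4}$$

Replacing $(T^k,U^k,b)$ by $(-T^k,-U^k,b+U^k)$ changes $f_Y(\mathcal X)$ by a term independent of $Y$. It therefore preserves the choice probabilities, and it reverses the sign of $V_Y^k-T_Y^k$. Take the most common sign pattern of these $K$ differences and make the appropriate replacements. We obtain a set $F$ of at least $2^{-K}m^2$ items with $T_Y^k\le V_Y^k$ for all $k$.

For $Y\in F$, let $I_Y^k=[T_Y^k,V_Y^k]$. For items of $F$ and nonempty $P\subseteq F$, we use the following notation.

- $g_k(Y,Z)$ is the distance between $I_Y^k$ and $I_Z^k$. The *gap* is $g(Y,Z)=\sum_kg_k(Y,Z)$.
- $w_k(P)$ is the length of the smallest interval containing every $I_Y^k$ with $Y\in P$.
- $J(P)$ is the set of $k$ for which the intervals $I_Y^k$, $Y\in P$, have a common point.
- The *spread* of $P$ is $\delta(P)=\sum_{k\notin J(P)}w_k(P)$.

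Passing to a subset cannot increase the spread.

For $A,B,C,D\in F$, define

$$\chi_k(z)=(z+T_C^k-2V_B^k)^+-(z+T_B^k-2V_C^k)^+,\qquad e_k=\chi_k(T_D^k)-\chi_k(T_A^k).$$

By (4) and $0\le\sigma(z)-z^+<1$,

$$\Delta_{BC}(BCD)-\Delta_{BC}(ABC)\le2K+\sum_ke_k.\tag{5}$$

**Lemma 1.** *Suppose that $T_A^k,T_C^k\le T_B^k,T_D^k$, or that all four inequalities are reversed. Let $h_k$ be the minimum of $g_k(Y,Z)$ over $Y\in\{A,C\}$ and $Z\in\{B,D\}$. Then*

$$e_k+h_k\le\min\big\{g_k(A,C)+g_k(B,D),\ 2w_k(\{A,C\}),\ 2w_k(\{B,D\})\big\}.$$

*Proof.* Drop the index $k$. Both sides are invariant under the simultaneous exchange $A\leftrightarrow D$, $C\leftrightarrow B$. We may thus assume that $T_A,T_C\le T_B,T_D$. Put $\beta=2V_B-T_C\ge V_B$ and $\gamma=2V_C-T_B$. Then

$$e=\int_{T_A}^{T_D}\big(\mathbf 1[z>\beta]-\mathbf 1[z>\gamma]\big)\,dz.$$

Suppose first that $h>0$. The interval from $\max(V_A,V_C)$ to $\min(T_B,T_D)$ has length $h$. It lies in $[T_A,T_D]$. It also lies in $[\gamma,\beta]$, since $\gamma\le V_C$ and $\beta\ge V_B$. The integrand is $-1$ inside this interval and is nowhere positive. Hence $e+h\le0$.

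Now suppose that $h=0$. The integral is at most the length of $[T_A,T_D]\cap(\beta,\gamma]$. This length is at most

$$(T_D-V_B)^+\le g(B,D)\le w(\{B,D\}).$$

Since $T_B,V_B\ge T_C$, it is also at most $(\gamma-\beta)^+\le2(V_C-T_C)\le2w(\{A,C\})$. $\square$

Let $N_0=3\cdot8^Km^{7/2}$.

**Lemma 2.** *Let $P,Q\subseteq F$ be nonempty and let $d>0$. Suppose that, for all $A,C\in P$ and $B,D\in Q$,*

$$\sum_k\min\{g_k(A,C)+g_k(B,D),\ 2w_k(P)\}\le d-2K.$$

*Then at most $N_0$ pairs in $P\times Q$ have gap at least $2d$.*

*Proof.* If $g(Y,Z)\ge2d$, then $\sum_k\lfloor Kg_k(Y,Z)/d\rfloor\ge K$. We can thus choose integers $0\le j_k\le Kg_k(Y,Z)/d$ with sum $K$. Color the pair $(Y,Z)$ by this vector and by the $K$ bits $\mathbf 1[T_Y^k\le T_Z^k]$. There are at most $\binom{2K-1}{K}2^K\le8^K$ colors.

Suppose that two items of $P$ in one group and two items of $Q$ in another group span four pairs of the same color. Name them as in (3). Lemma 1 applies to every $k$, and $\sum_kh_k\ge\sum_kj_kd/K=d$. Hence $\sum_ke_k\le-2K$, and (5) contradicts (3).

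For each color and each ordered pair of distinct groups, the colored pairs therefore form a bipartite graph with no four-cycle. Such a graph, with at most $m$ vertices on each side, has at most $m^{3/2}+m\le2m^{3/2}$ edges [5]. At most $m^3$ ordered pairs lie within groups. The total is at most $2\cdot8^Km^{7/2}+m^3\le N_0$. $\square$

### A.3 A large set of small spread

The next lemma holds for arbitrary boxes.

**Lemma 3.** *Let $G\subseteq F$ be nonempty and let $d>0$. There is $G'\subseteq G$ with $|G'|\ge2^{-38K}|G|$ such that either $\delta(G')\le d/128$, or at least $|G'|^2/128$ ordered pairs in $G'$ have gap at least $d$.*

*Proof.* We construct nested sets of items $G_i$ and sets of unresolved coordinates $L_i$, with $|L_i|\le K/2^i$. Start from $G_0=G$ and $L_0=\{1,\dots,K\}$.

Suppose that $L_i\ne\emptyset$. For $k\in L_i$, consider the intervals $I_Y^k$ with $Y\in G_i$. Let $u_k$ be the $\lceil|G_i|/8\rceil$-th smallest right endpoint and $v_k$ the $\lceil|G_i|/8\rceil$-th largest left endpoint. Put $s=\sum_{k\in L_i}(v_k-u_k)^+$.

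For independent uniform $Y,Z\in G_i$, the random variable

$$\sum_{k\in L_i}(v_k-u_k)^+\,\mathbf 1[V_Y^k\le u_k,\ T_Z^k\ge v_k]$$

is at most $g(Y,Z)$, is at most $s$, and has mean at least $s/64$. It is therefore at least $s/128$ with probability at least $1/128$. If $s\ge128d$, we stop with $G'=G_i$, which satisfies the second alternative.

Otherwise, call $Y$ *exceptional* at $k\in L_i$ if $V_Y^k<u_k$ or $T_Y^k>v_k$. Fewer than a quarter of the items are exceptional at any given $k$. By Markov's inequality, at least half of the items are exceptional in at most $|L_i|/2$ coordinates. Keep those items.

Let $q=2^{i+15}$. We label each kept item at each $k\in L_i$. If it is exceptional, that is its label. For the other items there are two cases.

- If $v_k\le u_k$, the interval contains $v_k$. Its label is this point.
- If $u_k<v_k$, divide $[u_k,v_k]$ into $q$ equal cells. The interval meets $[u_k,v_k]$, so it contains one of the $q+1$ grid points or lies inside one cell. Its label is such a point or that cell.

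There are at most $2q+2\le4q$ labels per coordinate. Let $G_{i+1}$ be a largest class of items with identical labels, and let $L_{i+1}$ be its set of exceptional coordinates. Then

$$|G_i|/|G_{i+1}|\le2(4q)^{|L_i|}\le2^{(i+18)K/2^i}.$$

In each coordinate of $L_i\setminus L_{i+1}$, the intervals of $G_{i+1}$ share a point or lie in one cell. These cells have total length at most $s/q\le2^{-i-8}d$.

Since $\sum_{i\ge0}(i+18)2^{-i}=38$, every $G_i$ has the required size. If we never stop early, then $L_i$ eventually becomes empty. The final set has spread at most $\sum_{i\ge0}2^{-i-8}d=d/128$. $\square$

**Lemma 4.** *There is $P\subseteq F$ with $|P|\ge2^{-41K}m^2$ and $\delta(P)<K$.*

*Proof.* Let $R=2^{38K}$ and $\ell=\lfloor2^{-40K}m^2\rfloor\ge2^{-40K-1}m^2$. Remove $2^KR$ sets of size $\ell$ from $F$ in succession, each time taking a set of least spread among the remaining items. This is possible because $2^KR\ell\le|F|$.

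At least $R$ of these sets have the same $J(\cdot)$, say $J$. Call $R$ of them $P_1,\dots,P_R$, in the order of removal. Let $G$ be their union and let $\delta=\delta(P_1)$. All of $G$ was available when $P_1$ was chosen, so

$$\text{every subset of $G$ with at least $\ell$ items has spread at least $\delta$.}\tag{6}$$

It suffices to show that $\delta<K$. Suppose that $\delta\ge K$.

Apply Lemma 2 to $P_1$ and $P_j$ with $d=4\delta$. Its hypothesis holds because the coordinates in $J$ contribute zero and the others contribute at most $2\delta$ in total. Thus at most $N_0$ pairs in $P_1\times P_j$ have gap at least $8\delta$. Let $Q_j$ consist of the items of $P_j$ that have gap less than $8\delta$ to some item of $P_1$. Then $|P_j\setminus Q_j|\le N_0/\ell$.

Take $B,B'\in Q_j$, with corresponding items $C,C'\in P_1$. For $k\in J$, we have $g_k(B,B')=0$. For $k\notin J$,

$$g_k(B,B')\le g_k(B,C)+w_k(P_1)+g_k(C',B').$$

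Hence $g(B,B')\le17\delta$.

Lemma 2 with $d=36\delta$ now shows that at most $N_0$ pairs in $Q_i\times Q_j$ have gap at least $72\delta$. Restoring the omitted items adds at most $2N_0$ pairs in $P_i\times P_j$. The number of ordered pairs in $G$ with gap at least $72\delta$ is therefore at most

$$3N_0R^2=9\cdot2^{79K}m^{7/2}<2^{-80K-9}m^4\le\ell^2/128.$$

The strict inequality holds because (2) gives $\sqrt m\ge2^{174K}>9\cdot2^{159K+9}$.

Apply Lemma 3 to $G$ with $d=72\delta$. The resulting set has at least $\ell$ items, so the count above rules out the second alternative. Its spread is then at most $72\delta/128<\delta$, contradicting (6). $\square$

### A.4 Ordering the items of a set of small spread

We use two classical results.

*Pólya's criterion* [11]. If $\phi:\mathbb R\to[0,\infty)$ is continuous, even, convex on $[0,\infty)$, and tends to zero at infinity, then $\phi(t)=\int e^{\mathrm i\omega t}\,d\mu(\omega)$ for a positive measure $\mu$ of total mass $\phi(0)$.

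*Hilbert's inequality* [2, 13]. For $u,v\in\mathbb C^N$,

$$\Big|\sum_{i\ne j}\frac{u_iv_j}{j-i}\Big|\le\pi\|u\|_2\|v\|_2.$$

**Lemma 5.** *There is a set $P'$ with*

$$|P'|\ge2^{-41K}(2/\varepsilon)^{-4K}m^2\tag{7}$$

*such that, for distinct $Y,Z,Z'\in P'$,*

$$f_Y(YZZ')=b_Y+\kappa+\Phi(Y,Z,Z'),\qquad\Phi(Y,Z,Z')=\int\alpha_\omega(Y)\beta_\omega(Z)\beta_\omega(Z')\,d\mu(\omega).$$

*Here $\kappa$ is a constant, $|\alpha_\omega|=|\beta_\omega|=1$, and $\mu$ is a positive measure of total mass at most $3K\varepsilon$.*

*Proof.* Take $P$ from Lemma 4. For $k\in J(P)$, let $z_k$ be a common point of the intervals and put $\rho_k=0$. For the other $k$, let $[z_k,z_k+\rho_k]$ be the smallest interval containing them. Then $\sum_k\rho_k<K$.

For $Y\in P$, the numbers $\xi_Y^k=z_k+\rho_k-T_Y^k$ and $\zeta_Y^k=2(V_Y^k-z_k)$ are nonnegative. The argument of unit $k$ in (4) is

$$2\rho_k-\zeta_Y^k-\xi_Z^k-\xi_{Z'}^k.\tag{8}$$

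Put $H_k=2\rho_k+\log(1/\varepsilon)$. Partition $[0,\infty)$ into $[H_k,\infty)$ and at most $H_k/\varepsilon+1$ intervals of length at most $\varepsilon$. Classify the items by the parts containing $\xi_Y^k$ and $\zeta_Y^k$ for all $k$. The mean of the $H_k$ is at most $1+1/\varepsilon$. By the inequality of arithmetic and geometric means, the number of classes is at most

$$\prod_k(H_k/\varepsilon+2)^2\le(4/\varepsilon^2)^{2K}.$$

A largest class $P'$ satisfies (7).

Fix $k$, and let $a$ and $a'$ be the maximum and minimum of (8) over $Y,Z,Z'\in P'$. If either of the two parts for $k$ is $[H_k,\infty)$, then $a\le\log\varepsilon$. Otherwise $a-a'\le3\varepsilon$. In both cases $\sigma(a)-\sigma(a')\le3\varepsilon$.

The function $\phi(t)=(\sigma(a-|t|)-\sigma(a'))^+$ satisfies Pólya's criterion, and $\phi(0)\le3\varepsilon$. Moreover, $\sigma(z)=\sigma(a')+\phi(a-z)$ for $z\in[a',a]$. At $z=T_Z^k+T_{Z'}^k-2V_Y^k$, the exponential $e^{\mathrm i\omega(a-z)}$ factors in the required form. Summing over $k$ proves the lemma. $\square$

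Say that a matrix has *mass at most $\Gamma$* if its off-diagonal entries can be written as $\int u_i(\omega)v_j(\omega)\,d\mu(\omega)$, where $|u_i|,|v_j|\le1$ and $\mu$ is a positive measure of total mass at most $\Gamma$. Such bounds add under sums and differences. A matrix that depends only on the row, or only on the column, has mass at most its largest absolute entry.

**Lemma 6.** *Suppose that a real $N\times N$ matrix has mass at most $12K\varepsilon$, with $M_{ij}\ge\log(1+\varepsilon)$ for $i<j$ and $M_{ij}\le-\log(1+\varepsilon)$ for $i>j$. Then $N\le2^{56K}$.*

*Proof.* We have $\log(1+\varepsilon)\ge\varepsilon/2$ and $\sum_{i\ne j}|j-i|^{-1}\ge2N(\log N-1)$. Applying Hilbert's inequality inside the integral gives

$$\varepsilon N(\log N-1)\le\sum_{i\ne j}\frac{M_{ij}}{j-i}\le12\pi K\varepsilon N.$$

Thus $\log N\le1+12\pi K\le56K\log2$. $\square$

*Proof of Theorem 3.* We show in both cases that

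$$|P'|\le2^{61K}\varepsilon^{-2}m.\tag{9}$$

Together with (7), this gives $m\le(2/\varepsilon)^{108K}$, which contradicts (2).

*(a) Compromise.* Let $N=\lfloor|P'|/3\rfloor-2$. List $3(N+2)$ items of $P'$ in increasing order of $x$ as

$$C_0,B_0,Z_0,\ C_1,B_1,Z_1,\ \dots,\ C_{N+1},B_{N+1},Z_{N+1}.$$

Define

$$M_{ij}=\Delta_{B_iC_i}(B_iC_iZ_j)-\Delta_{B_iC_i}(B_iC_i).$$

The middle item of this triple is $B_i$ for $j>i$ and $C_i$ for $j<i$. Multiplying a probability by at least $1+\varepsilon$ multiplies its odds by at least $1+\varepsilon$. The entries therefore satisfy the inequalities of Lemma 6.

By Lemma 5,

$$M_{ij}=c_i+\Phi(B_i,C_i,Z_j)-\Phi(C_i,B_i,Z_j)$$

for some $c_i$ independent of $j$. For $1\le i\le N$, we have $M_{i0}<0<M_{i,N+1}$. Since $|\Phi|\le3K\varepsilon$, this forces $|c_i|\le6K\varepsilon$. The submatrix indexed by $1,\dots,N$ thus has mass at most $12K\varepsilon$. Lemma 6 gives $|P'|<3(2^{56K}+3)$, which implies (9).

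*(b) Attraction.* Form $P''$ by deleting from $P'$ its lowest item in each product line that it meets. Then $|P''|\ge|P'|-m$, and every item of $P''$ dominates some item of $P'$.

Take $A,B\in P''$ from different lines, and let $D\in P'$ be dominated by $A$. The attraction effect on $B$ forces $p(B|AB)\le1/(1+\varepsilon)$. The attraction effect on $A$ then gives $p(A|ABD)\ge\varepsilon$, so $\Delta_{AB}(ABD)\ge\log\varepsilon$. By Lemma 5 and symmetry,

$$|b_A-b_B|\le\log(1/\varepsilon)+6K\varepsilon.\tag{10}$$

Each item of $P''$ has at least $|P'|-2m$ partners in $P''$ from other lines. In each pair, one item is chosen with probability at least $1/2$. By averaging, some $B\in P''$ has at least $(|P'|-2m)/2$ such partners $A$ with $p(A|AB)\ge1/2$. At least $|P'|/(2m)-1$ of them belong to one line.

By (10), their biases are covered by at most $15K/\varepsilon^2$ intervals of length $\varepsilon$. We obtain items $A_1,\dots,A_N$ of that line, in increasing order of dominance, whose biases lie in one interval $[b,b+\varepsilon]$, where

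$$N\ge\frac{\varepsilon^2}{15K}\Big(\frac{|P'|}{2m}-1\Big).$$

For $i\ne j$, define

$$M_{ij}=\Delta_{A_jA_i}(A_iA_jB)=(b_{A_j}-b)-(b_{A_i}-b)+\Phi(A_j,A_i,B)-\Phi(A_i,A_j,B).$$

This matrix is antisymmetric and has mass at most $2\varepsilon+6K\varepsilon\le12K\varepsilon$. For $i<j$, $(A_j,B,A_i)$ is an attraction triple. The item $A_j$ is thus chosen from it with probability at least $(1+\varepsilon)/2$, and $A_i$ with probability at most $1/2$. Hence $M_{ij}\ge\log(1+\varepsilon)$. Lemma 6 gives

$$|P'|\le2m\big(1+15K\varepsilon^{-2}2^{56K}\big)\le2^{61K}\varepsilon^{-2}m,$$

which is (9). $\square$
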